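\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\hp}{\widehat p}
\newcommand{\hS}{\widehat S}
\newcommand{\htau}{\widehat\tau}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Quickest Change Detection with Leave-one-out Kernel Estimation: Exact Delay and an Optimal Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the leave-one-out (LOO) CuSum test of Liang and Veeravalli for detecting a change from a known density $p_0$ to an unknown one. Its existing optimality guarantee rests on a moment hypothesis that fails for kernel estimators whenever $p_0$ is everywhere positive. We show that, with a vanishing floor under $p_0$ and an explicit threshold, the test meets the false alarm constraint at every level and for every $p_0$. It is then first-order optimal whenever the Kullback--Leibler loss of the estimator tends to zero, at any rate. For the original test with its best threshold, we prove that the delay exceeds the optimum asymptotically by a factor of at most $2/(2-r_0)$, where $r_0=\inf\{r>0:\int p_0^r<\infty\}$. This factor is exact for regular tails, and equals $4/3$ for the Cauchy density. For light tails, we find the second-order term with its exact constant.
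\end{abstract}

\section{Introduction}

In quickest change detection (QCD), the distribution of a sequence of observations changes at an unknown time, and one wants to detect the change with small delay at a false alarm rate of at most $\alpha$. If the pre- and post-change densities $p_0$ and $p_1$ are known, the least worst-case delay is asymptotic to $|\log\alpha|/D(p_1\|p_0)$ \cite{lorden}. The question here is whether this delay remains attainable when $p_1$ is replaced by a leave-one-out estimate.

For a parametric post-change family, one approach is the generalized likelihood ratio \cite{lorden,lai}, which fits $p_1$ to the whole segment following a candidate change-point. A second approach scores each observation with an estimate built from earlier ones \cite{xmx}. The likelihood ratio is then a martingale, so false alarms are easy to control. Non-parametric versions include the window-limited adaptive test of \cite{lv2} and the predictive-mixture test of Halme, Poor and Koivunen \cite{hpk}. Both are proved first-order optimal assuming a polynomial rate for the Kullback--Leibler (KL) loss, together with a second-moment or overshoot condition. For a loss of order $n^{-\beta}$ with $\beta<1$, the remainder in \cite{hpk} is $O(|\log\alpha|^{1-\beta})$.

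The closest work is that of Liang and Veeravalli \cite{lv1}, who introduced the LOO-CuSum test as a non-parametric form of the first approach. Their Theorem~III.3 asserts first-order optimality at the threshold $|\log\alpha|+\log(8m)$, where $m$ is the window size, under polynomial bounds on the KL loss and on a variance. The false alarm proof, however, bounds the mean of a product of LOO likelihood ratios by the sum of their means. The later version \cite[Thm.~III.3]{lv2} instead assumes a polynomial bound on the mean of the maximal product \cite[eq.~(27)]{lv2}, and supports it by simulation. For a kernel estimator and an everywhere positive $p_0$, that mean is infinite already for two observations (see Section~\ref{sec:de}). The performance of the test has thus remained open, even for Gaussian data.

We obtain the following results for kernel estimators.
\begin{enumerate}
\item A floored LOO-CuSum test meets the false alarm constraint for every $p_0$ and every $\alpha$. It is first-order optimal with no moment hypothesis on the product, no rate for the loss and no variance condition (Theorem~\ref{thm:floor}).
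\item We determine the first-order delay of the original test. For radially monotone $p_0$, some threshold makes it first-order optimal if and only if $p_0$ has moments of all orders (Theorem~\ref{thm:first}).
\item For light-tailed $p_0$, we find the exact second-order term of the required threshold and, under a condition on the loss, of the delay. The floor removes this term (Theorem~\ref{thm:second}).
\item Examples show that the theorem of \cite{lv1} is false as stated, and that a bound on the KL loss of a general estimator cannot control false alarms.
\end{enumerate}
We do not claim a smaller remainder than that of \cite{hpk}.

Section~\ref{sec:de} gives the properties of the estimator. Section~\ref{sec:qcd} analyzes the tests, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes.

\section{Leave-one-out (LOO) Kernel Density Estimator}
\label{sec:de}

Throughout, $K$ is a bounded probability density on $\R^d$ with $\int\sqrt K<\infty$ and $K\ge k_0>0$ on a ball around the origin. For $0<h\le1$, put $K_h(x)=h^{-d}K(x/h)$. We write $|B|$ for Lebesgue measure and $K^{*l}$ for the $l$-fold convolution. The letters $c,C$ denote positive constants that may change from line to line.

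For $n\ge2$ and $x=(x_1,\dots,x_n)$, define
\[
\hp_{-i}(y)=\frac1{n-1}\sum_{j\ne i}K_h(y-x_j),\qquad \Pi_n(x)=\prod_{i=1}^n\hp_{-i}(x_i).
\]
In this section, $X_1,\dots,X_n$ are i.i.d.\ with density $p$. The LOO likelihood ratio with floor $\eta\ge0$ is
\[
\Lambda_n^\eta(p)=\frac{\Pi_n(X_1,\dots,X_n)}{\prod_{i=1}^n\max\{p(X_i),\eta\}},\qquad \Lambda_n(p)=\Lambda_n^0(p).
\]
Let $\xi=\log(p(X_1)/\hp_{-1}(X_1))$. The KL loss is $R_p(n,h)=\E\xi=\E D(p\|\hp_{-1})$. Pinsker's inequality gives $\E\xi^-\le\E\int(\hp_{-1}-p)^+\le\sqrt{R_p/2}$, so
\begin{equation}\label{eq:pinsker}
\E|\xi|\le R_p+\sqrt{2R_p}.
\end{equation}

The loss depends strongly on the tails of $K$ \cite{hall}. The first lemma shows that, for a polynomial tail, it vanishes without any smoothness of $p$. The same logarithmic moment governs nearest-neighbor entropy estimation \cite{dg}.

\begin{lemma}\label{lem:cons}
Suppose that $K(y)\ge c(1+|y|)^{-a}$ for some $a$, that $\int p\log^+p<\infty$, and that $\E\log(1+|X_1|)<\infty$. If $h\to0$ and $nh^d\to\infty$, then $R_p(n,h)\to0$.
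\end{lemma}

\begin{proof}
Under these bandwidth conditions, $\|\hp_{-1}-p\|_1\to0$ in probability for every $p$ \cite{devroye}. Hence $\xi\to0$ in probability, and it suffices to show that $\log^+(1/\hp_{-1}(X_1))$ is uniformly integrable. Let $nh^d\ge1$, $u\ge1$ and $Q=[-u,u]^d$.

If $uh\le1$, divide $Q$ into $M=\lceil1/(uh)\rceil^d$ equal cubes, of side at most $2u^2h$. When the cube of $X_1$ holds at least $(n-1)h^d$ other sample points, $\hp_{-1}(X_1)\ge cu^{-2a}$. The cubes holding fewer than $1+(n-1)h^d$ points contain at most $2Mnh^d$ points in total. By exchangeability, $X_1$ lies in one of them with probability at most $2^{d+1}u^{-d}$.

If $uh>1$, then $\hp_{-1}(X_1)\ge cu^{-2a}$ whenever $Q$ contains $X_1$ and half of the other points. By Markov's inequality, this fails with probability at most $3\Pp(X_1\notin Q)$. In both cases,
\[
\Pp\big(\hp_{-1}(X_1)<cu^{-2a}\big)\le3\Pp(|X_1|>u)+2^{d+1}u^{-d}.
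\]
The right side is free of $n$ and $h$, and is integrable against $du/u$ on $[1,\infty)$.
\end{proof}

False alarms depend on the upper tail of $\Lambda_n$. If $p>0$ everywhere, then
\[
\E\Lambda_2(p)=\iint K_h(x-y)K_h(y-x)\,dx\,dy=\infty,
\]
although each of the two factors has mean one. To analyze the product, we expand it as
\begin{equation}\label{eq:maps}
(n-1)^n\Pi_n(x)=\sum_fK_f(x),\qquad K_f(x)=\prod_{i=1}^nK_h(x_i-x_{f(i)}),
\end{equation}
where $f$ ranges over the maps of $[n]=\{1,\dots,n\}$ into itself without fixed points. This is the sum over paths of Rodr\'iguez \cite{rod}. Each component of the graph $i\to f(i)$ is one cycle with trees attached. We combine the classical enumeration of such graphs \cite{pitman} with integration cycle by cycle, as is done for spatial random permutations \cite{ep}.

Set
\[
a_j=e^{-j}\sum_{l=2}^j\frac{j^{j-l-1}}{(j-l)!}K^{*l}(0),\qquad
c_K=\sum_{l\ge2}\frac{K^{*l}(0)}l,\qquad q_n=\frac{e^{-n}(n-1)^n}{n!}.
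\]
The constant $c_K$ is finite, because $K^{*l}(0)=O(l^{-d/2})$ for a bounded density. For the Gaussian kernel, $c_K=(2\pi)^{-d/2}(\zeta(1+d/2)-1)$. Stirling's bounds give $1/(11\sqrt n)\le q_n\le1$. For measurable $w\ge0$, let
\[
\Phi(w)=\sum_{j\ge2}\frac{e^{-j}}{j!}\sum_{f\text{ connected on }[j]}\int K_f(x)\prod_{i=1}^jw(x_i)\,dx .
\]
Finally, put $V_\eta(p)=\int\min(1,p/\eta)^2\le1/\eta$ for $\eta>0$, and $V_0(p)=|\{p>0\}|$.

\begin{lemma}\label{lem:cluster}
We have $\sum_{j\ge2}a_j=c_K$, and
\begin{gather}
1+\sum_{n\ge2}q_n\int\Pi_n(x)\prod_{i=1}^nw(x_i)\,dx=e^{\Phi(w)},\label{eq:exp}\\
\Phi(w)\le h^{-d}\sum_{j\ge2}a_j\int w^j.\label{eq:phi}
\end{gather}
Consequently, for every $p$, $\eta\ge0$ and $n\ge2$,
\begin{equation}\label{eq:mean}
\E\Lambda_n^\eta(p)\le11\sqrt n\,\exp\big(c_KV_\eta(p)h^{-d}\big).
\end{equation}
\end{lemma}

\begin{proof}
For each $l$, the Borel--Tanner probabilities $l\,e^{-j}j^{j-l-1}/(j-l)!$, $j\ge l$, sum to one. This gives the first claim.

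The integral of $K_f\prod_iw(x_i)$ factors over the components of $f$. Thus \eqref{eq:exp} follows from \eqref{eq:maps} and the exponential formula, all terms being nonnegative.

Let $f$ be connected on $[j]$, with a cycle of length $l$. Fix one variable on the cycle and integrate $K_f$ over the others, leaves first. The result is $h^{-d}K^{*l}(0)$. Since $K_f$ depends only on differences, the result is the same whichever variable is fixed. From $\prod_iw(x_i)\le j^{-1}\sum_iw(x_i)^j$, we get
\[
\int K_f\prod_iw(x_i)\,dx\le h^{-d}K^{*l}(0)\int w^j .
\]
By Cayley's formula for forests, there are $\binom jl(l-1)!\,l\,j^{j-l-1}$ such maps. This proves \eqref{eq:phi}.

For \eqref{eq:mean}, take $w=p/\max(p,\eta)$, with $0/0=0$. Keep only the $n$th term of \eqref{eq:exp}, and use $w^j\le w^2$ in \eqref{eq:phi}.
\end{proof}

Without a floor, we use fractional moments. For $0<r\le1$, define
\[
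\Omega_r(n)=h^{-d}\int\min(1,nh^dp)^r .
\]
It is nondecreasing in $n$, and
\begin{equation}\label{eq:omega}
\frac{\Omega_r(n)}n\le(nh^d)^{r-1}\int p^r,\qquad
\frac{\Omega_1(n)}n=\int\min\Big(\frac1{nh^d},p\Big)\to0\quad\text{as }nh^d\to\infty .
\end{equation}

\begin{lemma}\label{lem:frac}
For every density $p$ and $0<r\le1$,
\[
\log\E\big[\Lambda_n(p)^{1-r/2}\big]\le C\Big(\Omega_r(n)+\sqrt{n\,\Omega_r(n)}\Big),
\]
where $C$ depends only on $K$ and $r$.
\end{lemma}

\begin{proof}
Let $s=1-r/2$ and $\kappa=\int K^s<\infty$. Choose $\delta\le1$ with $\kappa\delta^{1-s}\le1/2$. Put $B=\{nh^dp\ge\delta\}$ and $v=\|K\|_\infty h^{-d}|B|$, so that $v\le C\Omega_r(n)$. We use twice that the number of directed cycles of length $l$ in $[n]$ is at most $2(n-1)^l/l$.

In \eqref{eq:maps}, group the maps according to the family $\mathcal S$ of those cycles whose sample points all lie outside $B$. This gives
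\[
\Lambda_n=\sum_{\mathcal S}W_{\mathcal S}\prod_{\sigma\in\mathcal S}u_\sigma,\qquad
u_\sigma=\prod_{i\in\sigma}\frac{K_h(X_i-X_{\sigma(i)})\one\{X_i\notin B\}}{(n-1)p(X_i)} .
\]
Here $\mathcal S$ ranges over families of disjoint cycles. With $J$ the set of indices not covered by $\mathcal S$,
\[
W_{\mathcal S}=\sum_{\substack{g:J\to[n]\\ g(i)\ne i}}\one\{\text{each cycle of $g$ has a point in }B\}\prod_{i\in J}\frac{K_h(X_i-X_{g(i)})}{(n-1)p(X_i)} .
\]

First condition on $(X_i)_{i\notin J}$. The vertices of $J$ that are not on cycles integrate to at most one, leaves first. A cycle of length $l$ that meets $B$ integrates to at most $l|B|K_h^{*l}(0)\le lv$. Let $\mathrm E_g$ denote the average over uniformly chosen $g$, with cycle lengths $l_1,l_2,\dots$. These sum to at most $n$, so for $t>0$,
\begin{align*}
\E[W_{\mathcal S}\mid(X_i)_{i\notin J}]&\le\mathrm E_g\prod_k(l_kv)\le e^{tn}\,\mathrm E_g\prod_k\big(1+l_kve^{-tl_k}\big)\\
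&\le\exp\Big(tn+2v\sum_{l\ge2}e^{-tl}\Big)\le e^{tn+2v/t}.
\end{align*}
For the third inequality, expand the product and note that a given family of disjoint cycles of total length $l$ occurs in $g$ with probability $(n-1)^{-l}$. The infimum over $t$ of the last bound is $e^{\sqrt{8nv}}$.

Subadditivity of $y\mapsto y^s$, the conditional Jensen inequality and the independence of disjoint cycles now give
\[
\E\Lambda_n^s\le e^{\sqrt{8nv}}\sum_{\mathcal S}\prod_{\sigma\in\mathcal S}\E u_\sigma^s\le\exp\Big(\sqrt{8nv}+\sum_\sigma\E u_\sigma^s\Big).
\]
For a cycle of length $l$, the arithmetic--geometric mean inequality yields
\[
\E u_\sigma^s\le(n-1)^{-sl}(K_h^s)^{*l}(0)\int_{B^c}p^{(1-s)l},\qquad
(K_h^s)^{*l}(0)\le\|K\|_\infty^s\kappa^{l-1}h^{d(1-s)l-d}.
\]
Since $2(1-s)=r$, the cycles of length $l$ contribute at most
\[
\|K\|_\infty^s\kappa^{l-1}h^{-d}\int_{B^c}(nh^dp)^{(1-s)l}\le\|K\|_\infty^s\,\kappa\,2^{-(l-2)}\Omega_r(n).
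\]
Summing over $l\ge2$ finishes the proof.
\end{proof}

\section{QCD with LOO Kernel Estimation}
\label{sec:qcd}

Let $X_1,X_2,\dots\in\R^d$ be independent, with known Lebesgue density $p_0$ before a deterministic time $\nu$ and unknown density $p_1$ from $\nu$ on. We write $\Pp_\nu$ and $\E_\nu$ for this model, and $\nu=\infty$ means no change. Put
\[
Z_i=\log\frac{p_1(X_i)}{p_0(X_i)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad I=D(p_1\|p_0),\qquad\lambda=|\log\alpha|,
\]
and assume $0<I<\infty$. Limits are taken as $\alpha\to0$.

\subsection{Classical Results}

The admissible stopping times are $\mathcal C_\alpha=\{\tau:\E_\infty\tau\ge1/\alpha\}$, and the delay is
\[
\WADD(\tau)=\sup_{\nu\ge1}\esssup\E_\nu[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}].
\]
Lorden \cite{lorden} proved that
\begin{equation}\label{eq:lorden}
\inf_{\tau\in\mathcal C_\alpha}\WADD(\tau)\sim\lambda/I .
\end{equation}
A family of tests in $\mathcal C_\alpha$ with delay asymptotic to $\lambda/I$ is called first-order optimal.

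We also need a renewal bound. If $\E_1Z_1^4<\infty$, then, uniformly in $y\ge0$,
\begin{equation}\label{eq:renewal}
\sum_{n\ge1}\Pp_1(S_n<y)\le y/I+O(1).
\end{equation}
Indeed, the first passage time over $y$ has mean at most $y/I+\E_1Z_1^2/I^2$ \cite{lorden70}. The expected number of later visits below $y$ is at most $\sum_n\Pp_1(S_n<0)<\infty$.

\subsection{Leave-one-out CuSum Test with and without a Floor}

Choose a bandwidth $h=h_\alpha\le1$, a window size $m=m_\alpha\ge2$ and a floor $\eta=\eta_\alpha\ge0$. Define
\[
\hS^\eta_{k,n}=\log\frac{\Pi_{n-k+1}(X_k,\dots,X_n)}{\prod_{i=k}^n\max\{p_0(X_i),\eta\}},\qquad
\htau_\eta(b)=\inf\Big\{n\ge2:\max_{(n-m)^+<k<n}\hS^\eta_{k,n}\ge b\Big\}.
\]
The test $\htau=\htau_0$ is the LOO-CuSum test of \cite{lv1}, and we drop $\eta$ from the notation when it is zero. Our condition on the estimator is
\begin{equation}\label{eq:cons}
\lambda h^d\to\infty,\qquad R_{p_1}(n,h)\to0\ \text{ whenever } n=n_\alpha\asymp\lambda .
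\end{equation}

The tails of $p_0$ enter through
\[
r_0=\inf\Big\{r>0:\int p_0^r<\infty\Big\}\in[0,1].
\]
By H\"older's inequality, $r_0\le d/(d+q)$ if $p_0$ has a finite moment of order $q$. Call $p_0$ \emph{regular} if $\sum_Q\sup_Q\min(p_0,1)^r<\infty$ for all $r>r_0$, the sum being over the unit lattice cubes. For the test without a floor, we assume
\begin{equation}\label{eq:window}
m\le\lambda(\lambda h^d)^{o(1)}\ \text{ if }r_0<1,\qquad m=O(\lambda)\ \text{ if }r_0=1 .
\end{equation}
When $r_0<1$, this allows, for example, $h=\lambda^{-1/(d+4)}$ and $m\asymp\lambda\log\lambda$.

Lemmas~\ref{lem:fa} and~\ref{lem:fa0} treat false alarms, and Lemma~\ref{lem:delay} treats the delay. They are combined in Theorems~\ref{thm:floor} and~\ref{thm:first}.

\begin{lemma}\label{lem:fa}
Let $\pi_\eta(b)=\max_{2\le n\le m}\Pp_\infty(\hS^\eta_{1,n}\ge b)$. Then
\begin{equation}\label{eq:sandwich}
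\frac1{2m\,\pi_\eta(b)}\le\E_\infty\htau_\eta(b)\le\frac m{\pi_\eta(b)} .
\end{equation}
For every $p_0$ and $\alpha\in(0,1)$, if $V_\eta(p_0)<\infty$, then $\htau_\eta(b_\alpha)\in\mathcal C_\alpha$ for
\begin{equation}\label{eq:threshold}
b_\alpha=\lambda+c_KV_\eta(p_0)h^{-d}+\log(22\,m^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
A union bound gives $\Pp_\infty(\htau_\eta>t)\ge(1-tm\pi_\eta)^+$, and summing over $t\ge0$ gives the lower bound. For the upper bound, use disjoint segments of the length that attains $\pi_\eta$. The last claim follows from \eqref{eq:sandwich}, \eqref{eq:mean} and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:fa0}
Suppose that $\lambda h^d\to\infty$ and that \eqref{eq:window} holds. For every $\theta>0$,
\begin{equation}\label{eq:exponent}
\liminf_{\alpha\to0}\frac{\log\E_\infty\htau(\theta\lambda)}{\theta\lambda}\ge1-\frac{r_0}2 .
\end{equation}
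Equality holds if $p_0$ is regular and $r_0>0$. If $p_0(x)\asymp|x|^{-a}$ as $|x|\to\infty$, then $r_0=d/a$ and the ratio converges to $1-d/(2a)$.
\end{lemma}

\begin{proof}
Let $b=\theta\lambda$. Take $r\in(r_0,1)$, or $r=1$ if $r_0=1$. By \eqref{eq:omega} at $n=\max(m,\lambda)$ and by \eqref{eq:window}, the bound of Lemma~\ref{lem:frac} is $o(\lambda)$ uniformly in $n\le m$. Hence $\pi(b)\le e^{-(1-r/2)b+o(\lambda)}$, and \eqref{eq:sandwich} gives \eqref{eq:exponent}.

For the converse, let $E$ be a set on which $p_0\le k_0e^{-b/2}$ and which meets $M$ unit cubes. Divide these into $O(Mh^{-d})$ cubes so small that $K_h(x-y)\ge k_0$ within each. If $X_1,X_2\in E$ fall in the same small cube, then $\hS_{1,2}\ge b$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pair}
\pi(b)\ge\Pp_\infty(\hS_{1,2}\ge b)\ge\frac{ch^d}M\Big(\int_Ep_0\Big)^2 .
\end{equation}

Let $p_0$ be regular, $0<\delta<r_0$, and $E_j=\{e^{-j-1}<p_0\le e^{-j}\}$. Then $|E_j|\ge e^{(r_0-\delta)j}$ for infinitely many $j$, since otherwise $\int p_0^{r_0-\delta/2}<\infty$. By regularity, $E_j$ meets at most $Ce^{(r_0+\delta)j}$ unit cubes. For these $j$, choose $\alpha$ so that $b=2j+2\log k_0$. Then \eqref{eq:pair} gives $\pi(b)\ge ch^de^{-(2-r_0+3\delta)j}$. Both $\log m$ and $\log(1/h)$ are $o(\lambda)$, so equality in \eqref{eq:exponent} follows on letting $\delta\to0$.

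If $p_0(x)\asymp|x|^{-a}$, take $E=\{u<|x|\le2u\}$ with $u=Ce^{b/(2a)}$. Then $\pi(b)\ge ch^du^{d-2a}$ for all large $b$, which gives the limit.
\end{proof}

\begin{lemma}\label{lem:delay}
Suppose that \eqref{eq:cons} holds, $\eta\to0$, $b\sim\theta\lambda$ with $\theta>0$, and $\liminf m/\lambda>\theta/I$. Then $\WADD(\htau_\eta(b))\sim b/I$.
\end{lemma}

\begin{proof}
By \eqref{eq:cons}, some realization $q$ of the estimator has $D(p_1\|q)<\infty$. Also $\int\sqrt q<\infty$. In the identity
\[
1/p_0=(p_1/p_0)(p_1/q)(\sqrt q/p_1)^2,
\]
the $\log^+$ of each factor is therefore $p_1$-integrable. Dominated convergence gives $\E_1\log^+(\eta/p_0(X_1))\to0$.

Fix a small $\delta>0$ and let $n=\lceil(1+\delta)b/I\rceil\le m$. We have
\begin{equation}\label{eq:diff}
S_n-\hS^\eta_{1,n}=-\log\Lambda_n(p_1)+\sum_{i=1}^n\log^+\frac\eta{p_0(X_i)} .
\end{equation}
By \eqref{eq:pinsker} and \eqref{eq:cons}, this has $L^1$ norm $o(n)$ under $\Pp_1$. The law of large numbers gives $\Pp_1(\hS^\eta_{1,n}\ge b)\to1$. Consecutive segments of length $n$ starting at $\nu$ are i.i.d.\ and independent of the past. Hence
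\[
\WADD(\htau_\eta(b))\le n/\Pp_1(\hS^\eta_{1,n}\ge b)=(1+\delta+o(1))b/I .
\]

Now let $N=\lfloor(1-\delta)b/I\rfloor$. By the strong law, $\max_{k\le n\le N}(S_n-S_{k-1})\le(1-\delta/2)b$ with probability tending to one. Lemma~\ref{lem:frac} for $p_1$ with $r=1$, together with \eqref{eq:omega}, gives
\[
\Pp_1\Big(\max_{k<n\le N}\big[\hS^\eta_{k,n}-(S_n-S_{k-1})\big]\ge\delta b/2\Big)\le N^2e^{-\delta b/4+o(\lambda)}\to0 .
\]
Thus $\E_1\htau_\eta(b)\ge N(1-o(1))$. Let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:floor}
Let $p_0$ be any density, let $\eta>0$, and let $b_\alpha$ be given by \eqref{eq:threshold}. Then $\htau_\eta(b_\alpha)\in\mathcal C_\alpha$ for every $\alpha\in(0,1)$. Suppose further that \eqref{eq:cons} holds, $\eta\to0$, $\eta\lambda h^d\to\infty$, $\liminf m/\lambda>1/I$ and $\log m=o(\lambda)$. Then
\[
\WADD(\htau_\eta(b_\alpha))\sim\inf_{\tau\in\mathcal C_\alpha}\WADD(\tau)\sim\frac{|\log\alpha|}{D(p_1\|p_0)} .
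\]
If $|\{p_0>0\}|<\infty$, the same conclusions hold with $\eta=0$.
\end{theorem}

\begin{proof}
We have $V_\eta(p_0)h^{-d}=o(\lambda)$ in both cases, so $b_\alpha\sim\lambda$. Apply Lemmas~\ref{lem:fa} and~\ref{lem:delay} and \eqref{eq:lorden}.
\end{proof}

\begin{remark}
Take $K(y)\propto(1+|y|)^{-2d-1}$, $h=\lambda^{-1/(d+4)}$, $\eta=(\lambda h^d)^{-1/2}$ and $m=\lceil\lambda^2\rceil$. By Lemma~\ref{lem:cons}, this one test is first-order optimal for all $p_1$ with $0<I<\infty$, $\int p_1\log^+p_1<\infty$ and a finite logarithmic moment.
\end{remark}

For the original test, let $b_\alpha^*$ be the least positive integer $b$ with $\htau(b)\in\mathcal C_\alpha$. It does not depend on $p_1$. Since $\htau(b)$ is nondecreasing in $b$, this is the best threshold, up to a rounding that affects none of the results.

\begin{theorem}\label{thm:first}
Let $\theta_0=2/(2-r_0)\in[1,2]$. Suppose that \eqref{eq:cons} and \eqref{eq:window} hold and that $\liminf m/\lambda>\theta_0/I$. Then, for every $p_0$,
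\[
\limsup_{\alpha\to0}\frac{\WADD(\htau(b^*_\alpha))}{\inf_{\tau\in\mathcal C_\alpha}\WADD(\tau)}\le\frac2{2-r_0},
\]
with equality if $p_0$ is regular. In particular, the test is first-order optimal if $r_0=0$, and for regular $p_0$ only then. If $p_0(x)\asymp|x|^{-a}$ as $|x|\to\infty$, the ratio converges to $2a/(2a-d)$.
\end{theorem}

\begin{proof}
For $\theta>\theta_0$, Lemma~\ref{lem:fa0} gives $b_\alpha^*\le\lceil\theta\lambda\rceil$ for all small $\alpha$. Lemma~\ref{lem:delay}, with $\theta\downarrow\theta_0$, gives the upper bound. If $r_0=0$, equality is automatic. If $p_0$ is regular, $r_0>0$ and $0<\theta<\theta_0$, then Lemma~\ref{lem:fa0} gives $b^*_\alpha>\theta\lambda$ along a sequence $\alpha\to0$. For a polynomial tail, this holds for all small $\alpha$. Apply Lemma~\ref{lem:delay} and let $\theta\uparrow\theta_0$.
\end{proof}

\begin{remark}
Suppose that, outside a ball, $p_0$ is within constant factors of a nonincreasing function of $|x|$. Comparing sums with integrals shows that $p_0$ is regular. Also, $\int p_0^r<\infty$ forces $p_0(x)=O(|x|^{-d/r})$. For such densities, the test is therefore first-order optimal exactly when $p_0$ has moments of all orders.
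\end{remark}

\subsection{Second-order Performance for Light Tails}

In this subsection, $p_0=e^{-\phi}$, where $\phi$ is continuously differentiable, $|\nabla\phi|$ grows at most polynomially, and $\phi(x)/U(x)\to1$ as $|x|\to\infty$. The function $U$ is continuous, positive away from the origin and homogeneous of degree $\beta>0$. Gaussian densities, their finite mixtures and the logistic density qualify. Note that $c|x|^\beta-C\le\phi(x)\le C(1+|x|^\beta)$. We also assume
\begin{equation}\label{eq:poly}
\lambda h^d\ge\lambda^c\ \text{ for some }c>0,\qquad\liminf m/\lambda>1/I,\qquad\log m=O(\log\lambda).
\end{equation}
With $\gamma=d/\beta$, define
\begin{equation}\label{eq:G}
A=\int e^{-U}\cdot\sum_{j\ge2}\frac{a_j}{j^{\gamma}},\qquad
G=\Big(1+\frac1\gamma\Big)\big(\gamma A\,h^{-d}\lambda^\gamma\big)^{1/(1+\gamma)} .
\end{equation}
By \eqref{eq:poly}, $\lambda^ch^{-d}\le G\le\lambda^{1-c}$ for some $c>0$ and all small $\alpha$.

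\begin{lemma}\label{lem:fa2}
If $b\sim\lambda$, then $\log\E_\infty\htau(b)=b-(1+o(1))G$.
\end{lemma}

\begin{proof}
Let $\eps=(\gamma Ah^{-d}/b)^{1/(1+\gamma)}$ and $H=Ah^{-d}\eps^{-\gamma}$. Then $\eps b=\gamma H$ and $G\sim(1+\gamma)H$. Also $\eps\le b^{-c}$ and $b^c\le H\le b^{1-c}$. By \eqref{eq:sandwich}, we must show that $\log\pi(b)=-b+(1+\gamma+o(1))H$.

\emph{Step 1: asymptotics of $\Phi$.} Fix $t>0$ and $y_1,\dots,y_j$. Substituting $x=\eps^{-1/\beta}u$ and using dominated convergence gives
\begin{equation}\label{eq:scale}
\eps^\gamma\int\exp\Big(-t\eps\sum_{i=1}^j\phi(x+hy_i)\Big)dx\to(tj)^{-\gamma}\int e^{-U}.
\end{equation}
It follows that, for fixed $z\in(0,1)$,
\begin{equation}\label{eq:limit}
\frac{\Phi(ze^{-t\eps\phi})}H\to t^{-\gamma}\rho(z),\qquad\rho(z)=\frac{\sum_ja_jz^jj^{-\gamma}}{\sum_ja_jj^{-\gamma}} .
\end{equation}
For the lower limit, write $x_i=x_1+hy_i$ in each term of $\Phi$ and apply Fatou's lemma. For the upper limit, use \eqref{eq:phi} with $w=ze^{-t\eps\phi}$. Eventually $w\le1$, so $\int w^j\le\int w^2$, and dominated convergence applies to the sum over $j$.

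\emph{Step 2: upper bound on $\pi(b)$.} For $n\le m$, put $Y=\sum_{i\le n}\log^+(m^{-2}/p_0(X_i))$ and $w=\min(1,m^2p_0)^\eps$. We have $w\le\min(1,m^{2\eps}e^{-\eps\phi})$ and $m^{2\eps}\to1$. As in Step~1, $\Phi(w)\le(1+o(1))H$. By \eqref{eq:exp},
\[
\E_\infty[\Lambda_n(p_0)e^{-\eps Y}]\le11\sqrt m\,e^{(1+o(1))H}.
\]
For fixed $s\in(1/2,1)$, we also have $\E_\infty e^{sY}\le(1+m^{-2s}\int p_0^{1-s})^m\le C$. Splitting on the event $\{Y>b/s\}$ gives
\[
\pi(b)\le Ce^{-b}+11\sqrt m\,\exp\big(-b+\eps b/s+(1+o(1))H\big).
\]
Since $s$ can be taken close to one, $\log\pi(b)\le-b+(1+\gamma+o(1))H$.

\emph{Step 3: a set with large $\Pi_n$-integral.} Fix $z\in(0,1)$, write $\rho=\rho(z)\in(0,1)$, and fix $0<\delta<\min(\rho,1-\rho)$. Let $T(x)=\sum_i\phi(x_i)$. By \eqref{eq:exp}, the density
\[
\exp\big(-\Phi(ze^{-\eps\phi})\big)\,q_n\Pi_n(x)z^ne^{-\eps T(x)}
\]
defines a probability measure $\mu$ on configurations of $n\in\{0,2,3,\dots\}$ points, with $q_0\Pi_0=1$. By \eqref{eq:limit},
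\[
\log\int e^{(1-t)\eps T}d\mu=\big(\rho(t^{-\gamma}-1)+o(1)\big)H .
\]
Chernoff's bound, with $t$ close to one on either side, shows that $\mu(|T/b-\rho|\le\delta)\to1$. For $z'\in(z,1)$, we likewise have $\int(z'/z)^nd\mu=e^{O(H)}$. Hence $\mu(n\le C_1H)\to1$ for some constant $C_1$.

When both events occur, all points lie in a ball of radius $Cb^{1/\beta}$. These configurations have total Lebesgue measure $e^{O(H\log b)}=e^{o(b)}$, so those among them with $\Pi_n<e^{-b}$ have $\mu$-measure $o(1)$. Therefore, for some $n$ with $2\le n\le C_1H\le m$, the set
\[
\mathcal A=\{x\in(\R^d)^n:\ |T/b-\rho|\le\delta,\ \Pi_n\ge e^{-b}\}
\]
has $\mu(\mathcal A)\ge1/(2C_1H)$. Since $q_nz^n\le1$,
\begin{equation}\label{eq:mass}
\int_{\mathcal A}\Pi_n\ge\exp\big((\rho+\gamma(\rho-\delta)+o(1))H\big).
\end{equation}

\emph{Step 4: translation to the threshold.} Let $F=\log\Pi_n+T$, which is the value of $\hS_{1,n}$, and let $\mathcal B=\{b\le F\le b+1\}$. On $\mathcal A$ we have $F<b$, because $\log\Pi_n\le n\log(\|K\|_\infty h^{-d})=o(b)$.

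Translate all $n$ points by $te_1$, $t\in\R$, where $e_1$ is a unit vector. Along such a line through a point of $\mathcal A$, the function $\Pi_n$ is constant and $F\to\infty$. Wherever $F\le b+1$ on the line, $T\le2b+1$. There all points have norm $O(b^{1/\beta})$, and so $|dF/dt|\le b^C$. The line thus meets $\mathcal B$ in a set of $t$-measure at least $b^{-C}$, and meets $\mathcal A$ in a set of $t$-measure $O(b^{1/\beta})$. By Fubini's theorem,
\[
\pi(b)\ge\int_{\mathcal B}\Pi_ne^{-F}\ge e^{-b-1}b^{-C}\int_{\mathcal A}\Pi_n .
\]
Insert \eqref{eq:mass}, then let $\delta\to0$ and $z\to1$, so that $\rho\to1$.
\end{proof}

For the delay, define
\[
\Delta=h^{-d}+\lambda\max_{\lambda/(2I)\le n\le2\lambda/I}R_{p_1}(n,h),\qquad\Delta_*=\Delta+\Delta^{1/2}\lambda^{1/4}.
\]

\begin{lemma}\label{lem:delay2}
Let $p_1$ be bounded with moments of all orders, and let $b\sim\lambda$. Then
\[
I\cdot\WADD(\htau(b))\ge b-\lambda^{o(1)}h^{-d}.
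\]
If also $\Delta\le\lambda^{1-c}$ for some $c>0$, and $\E_1\log^+(\eta/p_0(X_1))=O(1/\lambda)$, then
\[
I\cdot\WADD(\htau_\eta(b))\le b+\lambda^{o(1)}\Delta_* .
\]
\end{lemma}

\begin{proof}
The variable $Z_1$ has all moments under $\Pp_1$, since $Z_1\le C+\phi(X_1)$ and $\E_1e^{-Z_1}\le1$. Also $\int p_1^r<\infty$ for all $r>0$. With $\eta_1=\lambda^{-6}$, it follows that $V_{\eta_1}(p_1)\le\lambda^{o(1)}$. Both $\Pp_1(p_1(X_1)<\eta_1)$ and $\E_1\log^+(\eta_1/p_1(X_1))$ are at most $2\sqrt{\eta_1}\int\sqrt{p_1}=O(\lambda^{-3})$. Put
\[
y_0=c_KV_{\eta_1}(p_1)h^{-d}+5\log\lambda\le\lambda^{o(1)}h^{-d},\qquad N=\lfloor2\lambda/I\rfloor .
\]

\emph{Lower bound.} Apply \eqref{eq:mean} to $p_1$ with floor $\eta_1$, and take a union bound. With probability $1-O(\lambda^{-2})$, we get $\hS_{k,n}\le S_n-S_{k-1}+y_0$ for all $k<n\le N$. The maximal inequality for the supermartingale $e^{-S_k}$ gives $\inf_kS_k\ge-2\log\lambda$ with probability at least $1-\lambda^{-2}$. On these events $\htau(b)\ge\min(\sigma,N)$, where
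\[
\sigma=\inf\{n:S_n\ge b-y_0-2\log\lambda\}.
\]
Wald's identity gives $I\E_1\sigma\ge b-y_0-2\log\lambda$. A fourth-moment bound gives $\E_1(\sigma-N)^+\le\sum_{n\ge N}\Pp_1(S_n<b)=o(1)$. The first claim follows.

\emph{Upper bound.} Let $D_n=S_n-\hS^\eta_{1,n}$. For $n\le N$, \eqref{eq:mean} gives
\[
\E_1\log^+\Lambda_n(p_1)\le\log\big(1+\E_1\Lambda^{\eta_1}_n(p_1)\big)+O(\lambda^{-2})=O(y_0).
\]
Since $\E_1\log\Lambda_n(p_1)=-nR_{p_1}(n,h)$, \eqref{eq:diff} shows that $\E_1D_n^+\le\Delta'$ for $\lambda/(2I)\le n\le N$, where $1\le\Delta'\le\lambda^{o(1)}\Delta$.

Let $N'=\min(m,N)$, so that $N'I\ge(1+c)b$. Examine the segments that start at $\nu$, up to length $N'$. If none crosses $b$, start again at $\nu+N'$, and so on. These attempts are i.i.d.\ and independent of the past. Hence
\begin{equation}\label{eq:restart}
\WADD(\htau_\eta(b))\le\frac{2+\sum_{n=2}^{N'}\Pp_1(\hS^\eta_{1,n}<b)}{\Pp_1(\hS^\eta_{1,N'}\ge b)} .
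\end{equation}
Fix $\delta\in(0,1/2)$, and put $W=\lambda^{1/2+\delta}$ and $y=\sqrt{W\Delta'}$. A moment bound gives $\Pp_1(|S_n-nI|>W/2)=O(\lambda^{-2})$ for $n\le N$. By Markov's inequality for $D_n^+$,
\[
\Pp_1(\hS^\eta_{1,n}<b)\le
\begin{cases}
\Pp_1(S_n<b+y)+O(\lambda^{-2}),&nI<b-W,\\
\Pp_1(S_n<b+y)+\Delta'/y,&|nI-b|\le W,\\
2\Delta'/(nI-b)+O(\lambda^{-2}),&nI>b+W.
\end{cases}
\]
(The first line holds because $\Pp_1(S_n<b+y)=1-O(\lambda^{-2})$ there.) By \eqref{eq:renewal}, the numerator in \eqref{eq:restart} is at most $b/I+O(y+\Delta'\log\lambda)$. The denominator is $1-O(\Delta'/\lambda)$. As $\delta$ is arbitrary, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:second}
Under the assumptions of this subsection, $b_\alpha^*=|\log\alpha|+(1+o(1))G$, with $G$ given by \eqref{eq:G}. For every bounded $p_1$ with moments of all orders,
\[
\WADD(\htau(b^*_\alpha))\ge\frac{|\log\alpha|+(1+o(1))G}{D(p_1\|p_0)} .
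\]
If $\Delta_*\le\lambda^{-c}G$ for some $c>0$, then equality holds. In that case, the floored test with threshold \eqref{eq:threshold} and $\eta=\exp(-\lambda^\delta)$, for any sufficiently small $\delta>0$, belongs to $\mathcal C_\alpha$ and satisfies
\[
\WADD(\htau_\eta(b_\alpha))\le\frac{|\log\alpha|+o(G)}{D(p_1\|p_0)} .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fa2} at $b=\lambda+(1\pm u)G$, for arbitrary $u>0$, determines $b^*_\alpha$. Lemma~\ref{lem:delay2} then gives both statements about $\htau$, since $G\ge\lambda^ch^{-d}$.

For the floor, \eqref{eq:scale} gives $V_\eta(p_0)\le e\int\exp(-\lambda^{-\delta}\phi)=O(\lambda^{\delta\gamma})$. Thus $b_\alpha=\lambda+o(G)$ when $\delta$ is small. Also $\E_1(\phi(X_1)-\lambda^\delta)^+=O(1/\lambda)$, because $p_1$ has all moments. Apply Lemmas~\ref{lem:fa} and~\ref{lem:delay2}.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Gaussian Mean Shift}

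The simulations in \cite{lv1} use $p_0=\mathcal N(0,1)$, $p_1=\mathcal N(0.5,1)$ and a bandwidth of order $m^{-1/5}$. We take the Gaussian kernel, $h\asymp\lambda^{-1/5}$, and $m$ as in \eqref{eq:poly}. We first show that, for $p=p_1$ and $h\asymp n^{-1/5}$,
\begin{equation}\label{eq:gauss}
R_p(n,h)=O(n^{-3/5}\log n),\qquad\E\xi^2=O(n^{-1/5}\log^2n).
\end{equation}

Write $\hp=\hp_{-1}$ and $\bar p=K_h*p$. Let $B=\{nhp\ge C\log n\}$, an interval of length $O(\sqrt{\log n})$. Its complement has mass $O(\log n/(nh))$ under both $p$ and $\bar p$. Uniformly on $B$, we have $\bar p/p\to1$ and $\mathrm{Var}\,\hp=O(p/(nh))$. For large $C$, Chernoff's bound also gives $\Pp(\hp(x)<p(x)/2)\le1/n$ for $x\in B$.

Now $R_p=\E\int\psi$, where $\psi=p\log(p/\hp)-p+\hp$. At points of $B$ with $\hp\ge p/2$, we have $\psi\le2(p-\hp)^2/p$. Since $\int(\bar p-p)^2/p=O(h^4)$, these points contribute $O(h^4+\sqrt{\log n}/(nh))$. At all other points, $\psi\le p\log^+(p/\hp)+\hp\one_{B^c}$.

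Let $\varrho$ be the distance from $X_1$ to its nearest neighbor. Then $\xi\le\log n+\varrho^2/(2h^2)$. The sum of the $k$th powers of all nearest-neighbor distances is at most twice the $k$th power of the sample range. Hence $\E\varrho^k=O(n^{-1}\log^{k/2}n)$ for $k=2,4$. The other points thus contribute $O(\log^2n/(nh)+\log n/(nh^2))$, which proves the first bound in \eqref{eq:gauss}. The second follows from \eqref{eq:pinsker}, $\Pp(\xi<-t)\le e^{-t}$, and
\[
\xi^2\le2|\xi|\log n+\varrho^4/h^4+\xi^2\one\{\xi<-2\log n\}.
\]

Here $\gamma=1/2$, so $G\asymp\lambda^{7/15}$, while $\Delta_*\le\lambda^{9/20+o(1)}$. Since $9/20<7/15$, Theorem~\ref{thm:second} gives
\[
I\cdot\WADD(\htau(b_\alpha^*))=\lambda+(3+o(1))\Big(\frac A{2h}\Big)^{2/3}\lambda^{1/3},\qquad
A=\sum_{j\ge2}\frac{e^{-j}}{\sqrt j}\sum_{l=2}^j\frac{j^{j-l-1}}{(j-l)!\sqrt l} .
\]
The test is first-order optimal here, but it needs a larger threshold than $\lambda+\log(8m)$. At that threshold, Lemma~\ref{lem:fa2} shows that the false alarm rate is $\alpha e^{(1+o(1))G}$.

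\subsection{Cauchy Pre-change Density}

Keep $p_1$, $K$ and $h$ as above, let $p_0$ be standard Cauchy, and take $m\asymp\lambda\log\lambda$. By Theorem~\ref{thm:first}, the best delay of the LOO-CuSum test is asymptotic to $4\lambda/(3I)$. By Theorem~\ref{thm:floor}, the floored test attains $\lambda/I$.

The hypotheses on the estimator in \cite[Thm.~III.3]{lv1} are $R_{p_1}=O(n^{-\beta_1})$ and $\mathrm{Var}\log\Lambda_n(p_1)=O(n^{\beta_2})$, with $\beta_1>0$ and $1<\beta_2<2$. By \eqref{eq:gauss}, both hold if segments of length $n$ use the bandwidth $n^{-1/5}$. The bound \eqref{eq:pair} involves only segments of length two, so it covers this choice as well. The mean time to false alarm at the threshold $\lambda+\log(8m)$ is then at most $\alpha^{-3/4+o(1)}$. This is a counterexample to that theorem.

\subsection{General LOO Estimators}

Some structure, such as the kernel form, is needed. Let $p_0$ be uniform on $[0,1)$, and let $\hp_{-i}$ be any LOO estimator on $n$ points. Borrowing the parity device from hat-guessing puzzles, define the density
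\[
\widetilde p_{-i}(x)=\Big(1-\frac1n\Big)\hp_{-i}(x)+n\,\one\Big\{x\in[0,1),\ \Big(x+\sum_{j\ne i}X_j\Big)\bmod1<n^{-2}\Big\}.
\]
Its KL loss exceeds that of $\hp_{-i}$ by at most $2/n$, under every distribution. Before the change, however, all $m$ indicators in a segment of length $m$ equal one at their own observations with probability $m^{-2}$. The statistic is then at least $m\log m$. So the mean time to false alarm is at most $m^3$ for every $b\le m\log m$. If $m\ge c\lambda$ and $\log m=o(\lambda)$, no threshold of order $\lambda$ meets the constraint for small $\alpha$.

\section{Conclusion}
\label{sec:concl}

False alarms of the kernel LOO-CuSum test are governed by the cycles in the expansion of the LOO likelihood. For regular heavy tails, cycles of length two multiply the delay by $2/(2-r_0)$ in the sense of Theorem~\ref{thm:first}. For light tails, components of all sizes add the second-order term \eqref{eq:G}. A vanishing floor under $p_0$ gives an explicit threshold that is valid at every level, and first-order optimality under KL consistency alone. The exact first-order factor for irregular $p_0$ with $r_0>0$ remains open.

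\end{document}
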